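\documentclass[a4paper,oneside]{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\lam}{\lambda}
\newcommand{\we}{\widetilde}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Th}{\mathcal T_h}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\begin{document}
\title{\Large\bf Analysis of a two-level algorithm for HDG methods without shape regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Xie and Zhang proved uniform convergence of a two-level algorithm for hybridizable
discontinuous Galerkin (HDG) methods on shape regular meshes. This paper replaces shape
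regularity by the maximum angle condition, for four families of HDG methods of any fixed
degree on conforming triangular and tetrahedral meshes. The diffusion tensor is assumed
comparable to a scalar on each element, and these scalars may jump arbitrarily. The penalty is
essentially constant on each element, or proportional to the face area, and at most of the
natural anisotropic size. We combine a line smoother with diagonally dominant auxiliary
problems and obtain a convergence rate independent of the mesh size, the aspect ratios and the
jumps. For coefficients of bounded contrast and slowly varying element diameters, we also
determine the sharp dependence of the original algorithm on the aspect ratio. The results carry
over to weak Galerkin (WG) methods.
\end{abstract}

\section{Introduction}

The HDG framework of Cockburn, Gopalakrishnan and Lazarov \cite{CGL} covers the hybridized
Raviart-Thomas (RT) and Brezzi-Douglas-Marini (BDM) methods together with many discontinuous
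Galerkin methods. After elimination of the element unknowns, each of them gives a symmetric
positive definite (SPD) system on the mesh faces. The same is true of the WG methods of Wang
and Ye \cite{WY}.

Multigrid methods for these systems were analyzed by Gopalakrishnan and Tan \cite{GT} (2009)
and by Cockburn et al.\ \cite{CDGT} (2014). Li, Xie and Zhang \cite{LXZ} (2015) removed the
assumptions of elliptic regularity and quasi-uniformity. Their two-level algorithm combines
pointwise smoothing with the conforming linear element space. Its rate is $1-1/K$, where the
bound for $K$ depends on the shape regularity of the mesh and on the contrast of the
coefficient. For coefficients that are not piecewise constant they also need piecewise
smoothness and a small mesh size. Other work treats high degrees \cite{SL}, lower order terms
\cite{Fu,FK}, multigrid with the HDG method on all levels \cite{LRK}, and polytopal meshes
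\cite{BM}. To our knowledge, none of the published bounds for these solvers is uniform on
unstructured meshes with unbounded aspect ratios. Such meshes are used for boundary layers and
edge singularities, and the usual requirement on them is the maximum angle condition
\cite{Kr,AADL}.

Line smoothing is a classical remedy for anisotropy and is used in practice on unstructured
meshes \cite{Mav}. It has been analyzed for conforming elements on uniform grids by Yu, Xu and
Zikatanov \cite{YXZ} and on tensor product grids by Chen et al.\ \cite{CNOS}. Lowest order mixed
and nonconforming methods with anisotropy were studied by Maliassov \cite{Mal}. The idea of
replacing element matrices by diagonally dominant ones is developed in \cite{BHV,ACST}.

We consider the problem
\begin{equation}
  -\dv(\bm a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\end{equation}
where $\Omega\subset\mathbb R^d$ ($d=2,3$) is a bounded Lipschitz polyhedral domain and $\bm a$
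is a measurable SPD matrix field. We treat the four types of HDG methods considered in
\cite{LXZ}, under the maximum angle condition (Assumption~\ref{as:angle}) and the conditions on
$\bm a$ and the penalty in Assumption~\ref{as:coef}. The main results are the following.
\begin{itemize}
\item With a line smoother and a new auxiliary space, $K$ is bounded independently of the mesh
  size, the aspect ratios and the jumps of $\bm a$ between elements (Theorem~\ref{thm:1}).
  Neighbouring elements may be unrelated in size and direction. The auxiliary problem splits
  into at most $k+1$ diagonally dominant systems, each with at most one unknown per face,
  where $k$ is the degree. This gives a randomized solver of nearly linear cost.
\item If $\bm a$ has bounded contrast and the element diameters vary slowly, the conforming
  linear space can be kept (Theorem~\ref{thm:2}). For pointwise Gauss-Seidel smoothing, $K$
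  grows at most like the square of the aspect ratio. For line smoothing, $K$ is bounded in two
  dimensions, and in three dimensions if there are no needle shaped elements. Neither
  smoothness of $\bm a$ nor a small mesh size is needed.
\item Examples show that this quadratic growth is attained, that the conforming space fails
  without the condition on the diameters, and that Theorem~\ref{thm:1} fails without the angle
  condition.
\end{itemize}
As in \cite{LXZ}, the constants depend on $k$.

The main difficulty is in three dimensions. On a needle shaped tetrahedron, many nonconstant
traces have small energy, and for one kind of needle the set of such traces depends on the type
of the method and on the penalty. Lemma~\ref{lem:local} describes them in all cases.

Section~\ref{sec:pre} contains the notation, a two-sided form of the Xu-Zikatanov (X-Z)
identity and the HDG methods. The algorithm is stated and analyzed in Section~\ref{sec:alg}.
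Section~\ref{sec:app} gives applications, and Section~\ref{sec:low} proves the lower bounds.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}

Let $\Th$ be a conforming simplicial mesh of $\Omega$. An element $T$ has diameter $h_T$,
vertices $\bm x_0,\dots,\bm x_d$ and barycentric coordinates $\psi_0,\dots,\psi_d$. The face
opposite to $\bm x_i$ is $F_i$, its outer unit normal is $\bm n_i$, and
$|F_i|\bm n_i=-d|T|\nabla\psi_i$. Let $M(\partial T)$ be the space of functions $\lam$ with
$\lam_i:=\lam|_{F_i}\in P_k(F_i)$ for all $i$, and let $P$ be the facewise $L^2$-projection
onto it. Let $\Pi$ be the $L^2(T)$-projection onto $P_{k-1}(T)$, with $\Pi=0$ for $k=0$.
We use the affine invariant quantities
\[
  [v]_S^2:=\frac1{|S|}\int_Sv^2,\qquad [\lam]^2:=\sum_{i=0}^d[\lam_i]_{F_i}^2,\qquad
  \osc(\lam):=\min_{p\in\mathbb R}[\lam-p].
\]
We write $x\lesssim y$ if $x\leqslant Cy$, where, unless stated otherwise, $C$ depends only on
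$k$ and on the numbers $\delta$ and $\Lambda$ introduced below. We write $x\sim y$ if
$x\lesssim y\lesssim x$.

On a finite dimensional space, a seminorm is bounded by a multiple of another one if it
vanishes on the kernel of the latter. We call this the \emph{kernel argument}. It is applied
only to affine invariant seminorms from a finite list, so its constants depend only on $k$.

\begin{assumption}\label{as:angle}
There is $\delta>0$ such that every $T\in\Th$ has $d$ edges whose unit tangent vectors have a
determinant of modulus at least $\delta$.
\end{assumption}
This is the maximum angle condition. For a triangle the best $\delta$ is the sine of the
largest angle. For tetrahedra the assumption is equivalent to the face angles and dihedral
angles being bounded away from $\pi$ \cite{Kr,Rand}.

In each $T$ choose edges $e_1,\dots,e_d$ successively, $e_m$ being a shortest edge that forms no
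cycle with the previous ones. Let $\bm t_m$ be the edge vectors and
$\ell_1\leqslant\dots\leqslant\ell_d$ their lengths. These edges form a minimum spanning tree,
so every edge $e$ of $T$ is a signed sum of tree edges that are not longer than $e$. Hence
$\ell_d\leqslant h_T\leqslant d\ell_d$, and Assumption~\ref{as:angle} gives
\begin{equation}\label{eq:frame}
  |\bm\xi|^2\sim\sum_{m=1}^d\ell_m^{-2}(\bm t_m\cdot\bm\xi)^2,\qquad\forall\bm\xi\in\mathbb R^d.
\end{equation}
We number the vertices so that $e_1=\bm x_0\bm x_1$ and, if $d=3$, $e_2=\bm x_1\bm x_2$ or
$e_2=\bm x_2\bm x_3$. We call $T$ \emph{stretched} if $8\ell_1<\ell_d$, and a \emph{needle} if
$d=3$ and $8\ell_2<\ell_3$. There are two kinds of needles, corresponding to the two
families of tetrahedra in \cite{AADL}:
\begin{itemize}
\item a \emph{straight} needle has $e_2=\bm x_1\bm x_2$; its \emph{long faces} are
  $F_0,F_1,F_2$, and we put $z:=\psi_3$;
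\item a \emph{skew} needle has $e_2=\bm x_2\bm x_3$; all four faces are long, and
  $z:=\psi_0+\psi_1$.
\end{itemize}
In both cases the functions that are constant along $\bm t_1$ and $\bm t_2$ are the functions
of $z$.

For an edge $e$ of a simplex $S$, let $\mathcal Q_e$ be the operator that averages over the
chords of $S$ parallel to $e$. It is an orthogonal projection in $L^2(S)$. If
$e=\bm x_i\bm x_j$, it maps $\psi_i^a\psi_j^b$ to a multiple of $(\psi_i+\psi_j)^{a+b}$, while
the other coordinates are constant on the chords. So $\mathcal Q_e$ leaves every $P_n(S)$
invariant and commutes with the $L^2$-projection onto $P_n(S)$.

\subsection{Two-sided version of X-Z identity}

Let $A=\sum_TA_T$ be an SPD matrix, with each $A_T$ symmetric positive semidefinite. Divide the
unknowns into ordered blocks such that each $A_T$ involves at most $n_0$ blocks. Write
$A=A_b+L+L^t$ with $A_b$ block diagonal and $L$ strictly block lower triangular. Given a
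symmetric block diagonal $D\geqslant A_b$, put $R:=(D+L)^{-1}$; the choice $D=A_b$ gives the
block Gauss-Seidel method. Given an injective matrix $I_h$ and matrices $\we A$ (SPD) and
$\we R$, define $B\eta:=\mu^4$, as in \cite{LXZ}, by
\begin{equation}\label{eq:B}
\begin{aligned}
  \mu^1&=R\eta,&\mu^2&=\mu^1+I_h\we RI_h^t(\eta-A\mu^1),\\
  \mu^3&=\mu^2+I_h\we R^tI_h^t(\eta-A\mu^2),\quad&\mu^4&=\mu^3+R^t(\eta-A\mu^3).
\end{aligned}
\end{equation}
The next lemma is a form of the X-Z identity \cite{XZ}, and the proof follows Chen \cite{Ch}.

\begin{lem}\label{lem:XZ}
Suppose $I_h^tAI_h\leqslant\we A$ and $\mathcal M_h:=\|I-\we R\we A\|_{\we A}<1$. Then
$\norm{I-BA}_A=1-1/K$, where, with constants depending only on $n_0$,
\begin{align}
  K&\lesssim\frac1{1-\mathcal M_h^2}\sup_{\norm\lam_A=1}\min_v
     \big(\norm{\lam-I_hv}_D^2+\norm v_{\we A}^2\big),\label{eq:up}\\
  K&\gtrsim\sup_{\norm\lam_A=1}\min_v\big(\norm{\lam-I_hv}_D^2+\norm{I_hv}_A^2\big).\label{eq:lo}
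\end{align}
\end{lem}
\begin{proof}
Put $\hat A=I_h^tAI_h$, $\hat R=\we R+\we R^t-\we R^t\hat A\we R$ and $\hat D=2D-A_b$. Then
$D\leqslant\hat D\leqslant2D$ and
\begin{equation}\label{eq:Rhat}
  (1-\mathcal M_h^2)\we A^{-1}\leqslant\we R+\we R^t-\we R^t\we A\we R\leqslant\hat R
  \leqslant\hat A^{-1},
\end{equation}
the last inequality because
$\hat A^{-1}-\hat R=(\hat A^{-1}-\we R)^t\hat A(\hat A^{-1}-\we R)$. From \eqref{eq:B},
\[
  B=R^t\hat DR+(I-R^tA)I_h\hat RI_h^t(I-AR),
\]
so $B$ is SPD. Moreover $I-BA$ is the product of $(I-I_h\we RI_h^tA)(I-RA)$ with its
$A$-adjoint. Hence $\norm{I-BA}_A=1-1/K$ with $K=\sup_{\norm\lam_A=1}\lam^tB^{-1}\lam$.
The number $\lam^tB^{-1}\lam$ is the minimum of
$\norm\eta^2_{\hat D^{-1}}+\norm v^2_{\hat R^{-1}}$ subject to
$\lam=R^t\eta+(I-R^tA)I_hv$, that is,
\[
  \lam^tB^{-1}\lam=\min_v\Big(\norm{(D+L^t)(\lam-I_hv)+AI_hv}^2_{\hat D^{-1}}
  +\norm v^2_{\hat R^{-1}}\Big).
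\]
The Cauchy-Schwarz inequality for each $A_T$ gives $A\leqslant n_0D$ and
$|\eta^tL^t\mu|\leqslant n_0\norm\eta_D\norm\mu_D$. Also
$2\mu^t(D+L^t)\mu=\norm\mu_A^2+\norm\mu_{\hat D}^2$. Thus
$\norm{(D+L^t)\mu}_{\hat D^{-1}}\sim\norm\mu_D$ and
$\norm{AI_hv}_{\hat D^{-1}}\lesssim\norm{I_hv}_A\leqslant\norm v_{\hat R^{-1}}$.
Both estimates now follow from \eqref{eq:Rhat}.
\end{proof}

\subsection{HDG framework}

Let $M_h$ consist of the functions that are polynomials of degree at most $k$ on each face and
vanish on $\partial\Omega$. Put $\bm c=\bm a^{-1}$. For $\lam\in M(\partial T)$, the local
problem determines $(u_\lam,\bm\sigma_\lam)\in V(T)\times\bm W(T)$ by
\begin{equation}\label{eq:localpb}
\begin{aligned}
  (\bm c\bm\sigma_\lam,\bm\tau)_T+(u_\lam,\dv\bm\tau)_T
    &=\langle\lam,\bm\tau\cdot\bm n\rangle_{\partial T}&&\forall\bm\tau\in\bm W(T),\\
  -(v,\dv\bm\sigma_\lam)_T+\langle\alpha_T(Pu_\lam-\lam),v\rangle_{\partial T}
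    &=0&&\forall v\in V(T).
\end{aligned}
\end{equation}
The stiffness matrix $A$ of the reduced HDG system \cite{CGL} is given by
\[
  \norm\lam_A^2=\sum_{T\in\Th}a_T(\lam),\qquad
  a_T(\lam):=(\bm c\bm\sigma_\lam,\bm\sigma_\lam)_T
  +\|\alpha_T^{1/2}(Pu_\lam-\lam)\|_{\partial T}^2.
\]
Functions are identified with their coefficient vectors. The four types of methods are:
\begin{description}
\item[Type 1.] $V(T)=P_k$, $\bm W(T)=[P_k]^d+\bm xP_k$, $\alpha_T=0$ (RT).
\item[Type 2.] $V(T)=P_{k-1}$, $\bm W(T)=[P_k]^d$, $\alpha_T=0$, $k\geqslant1$ (BDM).
\item[Type 3.] $V(T)=P_k$, $\bm W(T)=[P_k]^d$, $\alpha_T>0$.
\item[Type 4.] $V(T)=P_{k+1}$, $\bm W(T)=[P_k]^d$, $\alpha_T>0$.
\end{description}

\begin{assumption}\label{as:coef}
There are $\Lambda\geqslant1$ and numbers $\kappa_T>0$ such that
$\kappa_TI\leqslant\bm a\leqslant\Lambda\kappa_TI$ a.e.\ in $T$. For Types 3-4, $\alpha_T$ is a
constant $\alpha_{T,i}\leqslant\Lambda\kappa_T|F_i|/|T|$ on each face $F_i$, and either the
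numbers $\alpha_{T,i}$ or the numbers $\alpha_{T,i}/|F_i|$, $0\leqslant i\leqslant d$, differ by
at most a factor $\Lambda$.
\end{assumption}
Since $|F_i|/|T|\geqslant1/h_T$, every constant $\alpha_T\in(0,\Lambda\kappa_T/h_T]$ is
admitted. For $\kappa_T=1$ this includes the choices $\alpha_T\sim1$ and
$\alpha_T\sim h_T^{-1}$ of \cite{LXZ}. The anisotropic choice
$\alpha_{T,i}=\kappa_T|F_i|/|T|$ is admitted as well. Put
\[
  w_m:=\kappa_T|T|/\ell_m^2,\qquad \beta_i:=\alpha_{T,i}|F_i|.
\]
Then $w_1\geqslant\dots\geqslant w_d$. We have $w_1\sim w_d$ if $T$ is not stretched, and
$w_2\sim w_d$ if $T$ is not a needle. By \eqref{eq:frame} with $\bm\xi=\nabla\psi_i$,
\begin{equation}\label{eq:beta}
  \beta_i\lesssim\kappa_T|F_i|^2/|T|\sim\max\{w_m:\bm x_i\in e_m\}.
\end{equation}
On a skew needle this gives $|F_0|\sim|F_1|\gtrsim|F_2|\sim|F_3|$, and therefore
\begin{equation}\label{eq:betaskew}
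  \beta_0\sim\beta_1\gtrsim\beta_2\sim\beta_3,\qquad\beta_2\lesssim w_2.
\end{equation}

\section{Two-level algorithm}\label{sec:alg}
\subsection{Algorithm description}

\begin{algorithm}\label{alg}
To solve $A\lam=b$, set $\lam^0=0$ and $\lam^j=\lam^{j-1}+B(b-A\lam^{j-1})$ for
$j=1,2,\dots$, with $B$ defined by \eqref{eq:B}.
\end{algorithm}
We specify two smoothers and two auxiliary spaces.

\paragraph{Smoothers.} The \emph{point smoother} is one Gauss-Seidel sweep in the standard
nodal basis of $M_h$.

For the \emph{line smoother}, divide the faces of each element into \emph{groups}. If $T$ is
stretched, $\{F_0,F_1\}$ is a group. If $T$ is a skew needle, $\{F_2,F_3\}$ is a group too. Each
remaining face is a group by itself. Link two interior faces if they form a group in some
element. A face belongs to at most two elements and so has at most two links. The connected
components, called \emph{lines}, are therefore single faces, paths or cycles. We take the lines
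as blocks, in any order, and define $D$ by
\begin{equation}\label{eq:D}
  \norm\mu_D^2:=\sum_{T\in\Th}\sum_{C}n_C\,a_T(1_C\mu).
\end{equation}
Here $C$ runs over the groups of $T$ that contain an interior face, $1_C$ is the indicator
function of $C$, and $n_C\leqslant4$ is the number of these groups lying on the same line as
$C$. By the Cauchy-Schwarz inequality $D\geqslant A_b$, with equality if no line returns to an
element. Each block of $D$ is block tridiagonal or cyclic block tridiagonal. Hence
factorization and a sweep cost $O(\dim M_h)$ operations.

\paragraph{The face space.} Let $d=3$. For a side $e$ of a face $F$ put
$r_{F,e}:=|e|/\operatorname{diam}F$. We call $F$ \emph{thin} if $r_{F,e}<1/4$ for some $e$.
The other two ratios then exceed $3/4$, so this side, the \emph{base}, is unique. Let $s_F$ be
the barycentric coordinate of the vertex opposite to the base. For $d=2$ no face is thin. Let
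$q_0=1,q_1,q_2,\dots$ be the orthonormal polynomials on $(0,1)$ for the weight $6s(1-s)$, so
that $q_j(1-s)=(-1)^jq_j(s)$. Define
\[
  \we M_h:=\Big\{\mu\in M_h:\ \mu|_F=\sum_{j=0}^ky_{F,j}\,q_j(s_F)\text{ if $F$ is thin},\quad
  \mu|_F=y_{F,0}\text{ otherwise}\Big\},
\]
and let $I_h$ be the inclusion. Put $y_{F,j}=0$ if $j\geqslant1$ and $F$ is not thin. On an
element write $y_{i,j}=y_{F_i,j}$, and set
\begin{equation}\label{eq:atilde}
\begin{split}
  \we a_T(\mu):={}&\sum_{j=0}^k\Big(\sum_{e_m=\bm x_i\bm x_l}w_m(y_{i,j}-y_{l,j})^2
     +\omega_j\big(y_{0,j}-(-1)^jy_{2,j}\big)^2\Big)\\
  &+w_d\sum_{j=1}^k\sum_{i=0}^dy_{i,j}^2 ,
\end{split}
\end{equation}
where the inner sum runs over the $d$ tree edges. All $\omega_j$ vanish unless $T$ is a skew
needle. In that case $\omega_j=w_2$ for $j<k$, while $\omega_k=\beta_2$ for Type 3 and
$\omega_k=0$ for the other types.

Let $\we A$ be the matrix of $c_0\sum_T\we a_T$, where $c_0\lesssim1$ is such that
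$a_T\leqslant c_0\we a_T$ on $\we M_h$ for all $T$. Such a number exists by
Lemma~\ref{lem:aux} and can be found from the element matrices. The matrix $\we A$ is a direct
sum of diagonally dominant matrices, one for each $j$. If no face is thin, in particular if
$d=2$, only the graph Laplacian for $j=0$ is present.

\paragraph{The conforming space.} As in \cite{LXZ}, let $V_h\subset H_0^1(\Omega)$ be the space
of continuous piecewise linear functions, let $I_hv=Pv$, and let $\we A$ be the matrix of
$(\bm a\nabla u,\nabla v)$. For Type 3 with $k=0$ we take $\we A=I_h^tAI_h$ instead.

\subsection{Main results}

\begin{assumption}\label{as:R}
The auxiliary solver converges, i.e.\ $\mathcal M_h:=\|I-\we R\we A\|_{\we A}<1$.
\end{assumption}

\begin{thm}\label{thm:1}
Let Assumptions \ref{as:angle}-\ref{as:R} hold. For the methods of Types 1-4, Algorithm~\ref{alg}
with the line smoother and the face space satisfies
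\begin{equation}\label{eq:rate}
  \norm{I-BA}_A=1-\frac1K
\end{equation}
with
\[
  K\leqslant\frac{C(k,\delta,\Lambda)}{1-\mathcal M_h^2}.
\]
\end{thm}

For the conforming space we need a condition on the diameters only. It does not restrict the
widths or the directions of the elements.
\begin{assumption}\label{as:grad}
It holds $\kappa_T=1$ for all $T$, and there is $\Gamma\geqslant1$ with
$h_T\leqslant\Gamma(h_{T'}+\dist(T,T'))$ for all $T,T'\in\Th$.
\end{assumption}

\begin{thm}\label{thm:2}
Let Assumptions \ref{as:angle}-\ref{as:grad} hold, and put
$\varrho_m:=\max_{T\in\Th}\ell_d/\ell_m$. For the methods of Types 1-4, Algorithm~\ref{alg}
with the conforming space satisfies \eqref{eq:rate} with
\[
  K\leqslant\frac{C(k,\delta,\Lambda,\Gamma,\Omega)}{1-\mathcal M_h^2}\times
  \begin{cases}\varrho_1^2&\text{for the point smoother},\\
  \varrho_2^2&\text{for the line smoother}.\end{cases}
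\]
\end{thm}

\begin{rem}
The number $\varrho_1$ is comparable to the largest aspect ratio. If $d=2$, then $\varrho_2=1$.
If $d=3$ and there are no needles, then $\varrho_2\leqslant8$, however flat the elements are.
\end{rem}

\subsection{Convergence analysis}\label{sec:ana}
\subsubsection{The local energy}

For $u\in P_{k+1}(T)$ and $\lam\in M(\partial T)$ define $\bm G=\bm G(u,\lam)\in[P_k(T)]^d$ by
\[
  (\bm G,\bm\tau)_T=-(u,\dv\bm\tau)_T+\langle\lam,\bm\tau\cdot\bm n\rangle_{\partial T},
  \qquad\forall\bm\tau\in[P_k(T)]^d.
\]
It depends on $u$ only through $\Pi u$, and $\bm G(u,Pu)=\nabla u$. For an edge $e$ with vector
$\bm t_e$ put $G_e=\bm t_e\cdot\bm G$; this quantity is affine invariant. Let $U=P_k(T)$ for
Types 1-3 and $U=P_{k+1}(T)$ for Type 4. Throughout, an index $m$ stands for the edge $e_m$.

\begin{lem}\label{lem:min}
It holds
\begin{equation}\label{eq:minmax}
  a_T(\lam)=\min_{u\in U}\Big\{\max_{\bm\tau\in[P_k]^d}
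  \big(2(\bm G,\bm\tau)_T-(\bm c\bm\tau,\bm\tau)_T\big)
  +\|\alpha_T^{1/2}(Pu-\lam)\|^2_{\partial T}\Big\},
\end{equation}
and $a_T(\lam)\sim\min_{u\in U}\mathcal E(u,\lam)$, where
\[
  \mathcal E(u,\lam):=\sum_{m=1}^dw_m[G_m]_T^2+\sum_{i=0}^d\beta_i[Pu-\lam]_{F_i}^2.
\]
\end{lem}
\begin{proof}
For Types 2-4, \eqref{eq:localpb} is the optimality system of \eqref{eq:minmax}; for Type 2 only
$\Pi u$ enters. For Type 1 we have $\dv\bm\sigma_\lam=0$, hence $\bm\sigma_\lam\in[P_k]^d$, and
$(\Pi u_\lam,\bm\sigma_\lam)$ solves that optimality system. The inner maximum lies between
$\kappa_T\norm{\bm G}_T^2$ and $\Lambda\kappa_T\norm{\bm G}_T^2$. Now use \eqref{eq:frame}.
\end{proof}

For $e=\bm x_i\bm x_j$, let $E_e$ extend a polynomial from $F_i$ or from $F_j$ to $T$ so that
it is constant along $e$. Put
\[
  J_e(\lam):=[E_e\lam_i-E_e\lam_j]_T.
\]
This seminorm compares $\lam_i$ and $\lam_j$ under the affine bijection $F_i\to F_j$ that sends
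$\bm x_j$ to $\bm x_i$ and fixes the other vertices.

\begin{lem}\label{lem:ker}
For $e=\bm x_i\bm x_j$ it holds
$[G_e(u,\lam)]_T\sim J_e(\lam)+[\Pi(u-E_e\lam_i)]_T$.
\end{lem}
\begin{proof}
Let $g=E_e\lam_i$. The vector $\bm t_e$ is tangent to all faces except $F_i$ and $F_j$. Since
$\bm t_e\cdot\nabla g=0$, integration by parts gives
\[
  (G_e,q)_T=-(u-g,\bm t_e\cdot\nabla q)_T+(\bm t_e\cdot\bm n_j)\int_{F_j}(\lam_j-g)q,
  \qquad\forall q\in P_k(T).
\]
If $G_e=0$, the choice $q=E_e\lam_j-g$ gives $\lam_j=g$ on $F_j$. Then $\Pi(u-g)=0$, because
$\bm t_e\cdot\nabla$ maps $P_k$ onto $P_{k-1}$. The converse follows from the same formula, and
the kernel argument completes the proof.
\end{proof}

On a straight needle define
\[
  S(\lam)^2:=\min_{g\in P_k(\mathbb R)}\sum_{i=0}^2[\lam_i-g(z)]_{F_i}^2.
\]
On a skew needle define
\[
  N(\lam):=[\Pi(E_1\lam_0-E_2\lam_2)]_T,\qquad
  Y:=\{Pg:\ g\in U\text{ is a function of }z\},
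\]
and measure the distance to $Y$ in the norm $[\,\cdot\,]$. We record three facts about $Y$.

First, its members are functions of $z$ on each face, since $P$ commutes with the operators
$\mathcal Q_e$. Second, $J_1$, $J_2$ and $N$ vanish on $Y$; this follows from
Lemma~\ref{lem:ker} and $\bm G(g,Pg)=\nabla g$. Third, $g\mapsto Pg$ is injective. Indeed, $z$
has density $2(1-z)$ on $F_0$ and $2z$ on $F_2$. So $Pg=0$ makes $g$ orthogonal in $L^2(0,1)$ to
$(1-z)P_k+zP_k=P_{k+1}$.

\begin{lem}\label{lem:local}
For every $T\in\Th$ and $\lam\in M(\partial T)$,
\begin{equation}\label{eq:a}
  w_1J_1(\lam)^2+w_d\osc(\lam)^2\lesssim a_T(\lam)\lesssim w_1J_1(\lam)^2+w_2\osc(\lam)^2.
\end{equation}
On a straight needle,
\begin{equation}\label{eq:b}
  a_T(\lam)\sim w_1J_1(\lam)^2+w_2S(\lam)^2+w_3\osc(\lam)^2.
\end{equation}
On a skew needle,
\begin{equation}\label{eq:c}
  a_T(\lam)\sim w_1J_1(\lam)^2+w_2\big(J_2(\lam)^2+N(\lam)^2\big)
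  +\beta_2\dist(\lam,Y)^2+w_3\osc(\lam)^2.
\end{equation}
\end{lem}
\begin{proof}
We use the following fact: if $r\in P_k(T)$ vanishes on a face $F_i$ and $\Pi r=0$, then $r=0$.
Indeed, $r=\psi_iq$ with $q\in P_{k-1}$, and $(\psi_iq,q)_T=0$.

\emph{Lower bounds.} We bound each term by $\mathcal E(u,\lam)$ for arbitrary $u\in U$.
Lemma~\ref{lem:ker} handles $w_1J_1^2$, and on a skew needle also $w_2(J_2^2+N^2)$.

Suppose $\bm G=0$. By Lemma~\ref{lem:ker}, the extensions of $\lam_0$ along the $d$ edges
through $\bm x_0$ all have the projection $\Pi u$. By the fact above they coincide, so they
equal a constant. By Lemma~\ref{lem:ker} again, $\lam$ equals this constant on every face. The
kernel argument gives $\osc(\lam)\lesssim\sum_m[G_m]_T$.

On a straight needle, suppose $G_1=G_2=0$. In the same way $E_1\lam_1=E_2\lam_1$. This is a
function of $z$, and it equals $\lam$ on $F_0,F_1,F_2$. Hence
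$S(\lam)\lesssim[G_1]_T+[G_2]_T$.

On a skew needle, suppose $G_1=G_2=0$ and $Pu=\lam$. Then $\bm G=\nabla u$, so $u$ is a function
of $z$ and $\lam\in Y$. Hence $\dist(\lam,Y)\lesssim[G_1]_T+[G_2]_T+[Pu-\lam]$, and
\eqref{eq:betaskew} gives $\beta_2\dist(\lam,Y)^2\lesssim\mathcal E(u,\lam)$.

\emph{Upper bounds.} After subtracting a constant we may assume $[\lam]=\osc(\lam)$. Take
$u=E_1\lam_0$. By Lemma~\ref{lem:ker} and \eqref{eq:beta}, the terms of $\mathcal E$ that belong
to $G_1$, $F_0$ and $F_1$ are $\lesssim w_1J_1(\lam)^2$. The other terms are
$\lesssim w_2[\lam]^2$. This proves \eqref{eq:a}.

On a straight needle, $G_2$ and $(Pu-\lam)|_{F_2}$ vanish when $S(\lam)=0$, so their terms are
$\lesssim w_2S(\lam)^2$. The terms of $G_3$ and $F_3$ are $\lesssim w_3[\lam]^2$, because
$\beta_3\lesssim w_3$. This proves \eqref{eq:b}.

On a skew needle write $\lam=Pg+\lam'$, where $Pg$ is the orthogonal projection of $\lam$ onto
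$Y$. Injectivity gives $[g]_T\lesssim[\lam]$, so
\[
  \mathcal E(g,Pg)=w_3[\bm t_3\cdot\nabla g]_T^2\lesssim w_3[\lam]^2.
\]
For $u'=E_1\lam_0'$, Lemma~\ref{lem:ker} gives $[G_2(u',\lam')]_T\lesssim J_2(\lam')+N(\lam')$.
Together with \eqref{eq:beta} and \eqref{eq:betaskew} this yields
\[
  \mathcal E(u',\lam')\lesssim w_1J_1(\lam')^2+w_2\big(J_2(\lam')^2+N(\lam')^2\big)
  +(\beta_2+w_3)[\lam']^2.
\]
The seminorms $J_1,J_2,N$ take the same values at $\lam'$ and $\lam$, and
$[\lam']=\dist(\lam,Y)\leqslant[\lam]$. The choice $u=g+u'$ proves \eqref{eq:c}.
\end{proof}

The faces $F_0$ and $F_1$ form a group unless $w_1\sim w_d$. So \eqref{eq:a} implies
\begin{equation}\label{eq:groups}
  \sum_Ca_T(1_C\mu)\lesssim w_1J_1(\mu)^2+w_2[\mu]^2,\qquad\forall\mu\in M(\partial T).
\end{equation}

\subsubsection{Proof of Theorem \ref{thm:1}}

We begin with two geometric observations for $d=3$. An edge that joins the two components of
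the graph with edges $e_1,e_2$ on the four vertices has length at least $\ell_3$. The faces $F_0$
and $F_1$ contain such an edge, and so does every long face of a needle.

Under the bijection $F_0\to F_1$ along $e_1$, corresponding sides $e,e'$ differ in length by at
most $\ell_1$, and so do the diameters. Therefore
\begin{equation}\label{eq:lip}
  |r_{F_0,e}-r_{F_1,e'}|\leqslant2\ell_1/\ell_3.
\end{equation}
Next, a long face $F$ of a needle has a side $e$ on which $z$ is constant, and
$|e|\leqslant2\ell_2$. Therefore
\begin{equation}\label{eq:long}
  r_{F,e}\leqslant2\ell_2/\ell_3<1/4,
\end{equation}
and $F$ is thin with base $e$. We have $s_F=z$, except that $s_F=1-z$ on the faces $F_2,F_3$ of
a skew needle.

\begin{lem}\label{lem:aux}
For $\mu\in\we M_h$ and $T\in\Th$ it holds $a_T(\mu)\sim\we a_T(\mu)$.
\end{lem}
\begin{proof}
By the kernel argument,
\[
  \osc(\mu)^2\sim\sum_{e_m=\bm x_i\bm x_l}(y_{i,0}-y_{l,0})^2+\sum_{j\geqslant1}\sum_iy_{i,j}^2.
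\]
If $T$ is not stretched, the claim follows from \eqref{eq:a}. Let $T$ be stretched. If $F_0$
and $F_1$ are both thin, their bases correspond by \eqref{eq:lip}. So in all cases
$J_1(\mu)^2\sim\sum_j(y_{0,j}-y_{1,j})^2$. With \eqref{eq:a} this settles the elements that are
not needles. On a straight needle,
\[
  S(\mu)^2\sim\sum_j\big((y_{0,j}-y_{1,j})^2+(y_{1,j}-y_{2,j})^2\big),
\]
and \eqref{eq:b} applies.

On a skew needle, $J_2(\mu)^2\sim\sum_j(y_{2,j}-y_{3,j})^2$. Put
$\Delta_j=y_{0,j}-(-1)^jy_{2,j}$. Then $E_1\mu_0-E_2\mu_2=\sum_j\Delta_jq_j(z)$. The projection
$\Pi$ commutes with $\mathcal Q_{e_1}$ and $\mathcal Q_{e_2}$, so it maps functions of $z$ to
functions of $z$. Since $z$ has density $6z(1-z)$ on $T$, we get
$N(\mu)^2=\sum_{j<k}\Delta_j^2$.

It remains to consider $\beta_2\dist(\mu,Y)^2$, which is zero for Types 1-2. Among the traces
that are functions of $z$ on each face, the common kernel of $J_1,J_2,N$ has dimension $k+2$ and
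contains $Y$. For Type 4, $\dim Y=k+2$, so $Y$ is this kernel and
$\dist(\mu,Y)^2\lesssim J_1^2+J_2^2+N^2$. For Type 3, $Y$ is the part of this kernel where
$\Delta_k=0$, so $\dist(\mu,Y)^2\sim J_1^2+J_2^2+N^2+\Delta_k^2$. As $\beta_2\lesssim w_2$, the
claim follows from \eqref{eq:c}.
\end{proof}

Let $\bar\lam_F$ be the mean of $\lam$ on $F$. Define $Q:M_h\to\we M_h$ by
$(Q\lam)|_F=\bar\lam_F$ if $d=2$, and by
\[
  (Q\lam)|_F:=\bar\lam_F+\sum_{e\subset\partial F}\chi_{F,e}\,(\mathcal Q_e\lam-\bar\lam_F),
  \qquad\chi_{F,e}:=\max\{0,1-4r_{F,e}\},
\]
if $d=3$. At most one $\chi_{F,e}$ is nonzero on each face. The operator $Q$ reproduces
constants, and $[Q\lam]_F\leqslant[\lam]_F$. The gradual cutoff is used because a strongly
coupled line may pass from thin faces to faces that are not thin.

\begin{lem}\label{lem:dec}
For $\lam\in M_h$, $\mu=\lam-Q\lam$ and $T\in\Th$ it holds
\[
  a_T(Q\lam)+\sum_Ca_T(1_C\mu)\lesssim a_T(\lam).
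\]
\end{lem}
\begin{proof}
By the triangle inequality it suffices to bound the sum over the groups. Subtracting a constant
on $\partial T$, we may assume $[\lam]=\osc(\lam)$, so that $w_d[\lam]^2\lesssim a_T(\lam)$.

The bijection $F_0\to F_1$ is affine, so it preserves the means and the operators
$\mathcal Q_e$. For $d=3$, corresponding cutoffs differ by at most $8\ell_1/\ell_3$, by
\eqref{eq:lip}. Hence $J_1(Q\lam)\lesssim J_1(\lam)+(\ell_1/\ell_d)[\lam]$. Since
$w_1\ell_1^2=w_d\ell_d^2$, we obtain
\begin{equation}\label{eq:J1}
  w_1J_1(\mu)^2\lesssim a_T(\lam).
\end{equation}
If $T$ is not a needle, then $w_2\sim w_d$ and \eqref{eq:groups} completes the proof.

Let $T$ be a needle. Put $\nu=\lam-\mathcal Q_e\lam$ on each long face, $e$ being its base, and
$\nu=\mu$ on the face $F_3$ of a straight needle. On a long face, $\nu$ is the error of the best
approximation of $\lam$ by functions of $z$. The bases of $F_0$ and $F_1$ correspond, so
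$J_1(\nu)\lesssim J_1(\lam)$. On a long face,
$\mu-\nu=(1-\chi_{F,e})(\mathcal Q_e\lam-\bar\lam_F)$, and \eqref{eq:long} gives
$[\mu-\nu]\leqslant8(\ell_2/\ell_3)[\lam]$. By \eqref{eq:groups} and \eqref{eq:J1},
\[
  \sum_Ca_T\big(1_C(\mu-\nu)\big)\lesssim w_1J_1(\mu-\nu)^2+w_3[\lam]^2\lesssim a_T(\lam).
\]

It remains to show $a_T(1_C\nu)\lesssim a_T(\lam)$ for each group $C$. We compare the terms of
\eqref{eq:b} or \eqref{eq:c} one by one. We have $J_1(1_C\nu)\lesssim J_1(\lam)$ and
$\osc(1_C\nu)\lesssim[\lam]$. On a straight needle,
\[
  S(1_C\nu)^2\leqslant\sum_{i\leqslant2}[\nu_i]_{F_i}^2\leqslant S(\lam)^2,
\]
which finishes this case.

On a skew needle the groups are $\{F_0,F_1\}$ and $\{F_2,F_3\}$. As for $J_1$, we have
$J_2(1_C\nu)\lesssim J_2(\lam)$. The members of $Y$ are functions of $z$ on each face, so
$\dist(1_C\nu,Y)\leqslant[\nu]\leqslant\dist(\lam,Y)$. Finally, the sections $z=\text{const}$ of
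$T$ are parallelograms with sides parallel to $e_1$ and $e_2$. Hence
$E_1\nu_0=(I-\mathcal Q_{e_2})E_1\lam_0$, while $(I-\mathcal Q_{e_2})E_2\lam_2=0$. This gives
\[
  \Pi E_1\nu_0=(I-\mathcal Q_{e_2})\Pi(E_1\lam_0-E_2\lam_2),
\]
so $N(1_C\nu)\leqslant N(\lam)$ for $C=\{F_0,F_1\}$. The other group is treated in the same way
with $\mathcal Q_{e_1}$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:1}.}
The choice of $c_0$ gives $I_h^tAI_h\leqslant\we A$. By \eqref{eq:D} and
Lemmas~\ref{lem:aux}-\ref{lem:dec},
\[
  \norm{\lam-Q\lam}_D^2+\norm{Q\lam}_{\we A}^2\lesssim\norm\lam_A^2,\qquad\forall\lam\in M_h.
\]
Apply \eqref{eq:up} with $n_0=d+1$.\qed

\subsubsection{Proof of Theorem \ref{thm:2}}

Here the constants may also depend on $\Gamma$ and $\Omega$. Averaging over the elements around
a vertex, as in \cite{LXZ}, relies on shape regularity. We average over balls instead.

\begin{lem}\label{lem:conf}
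Under Assumptions \ref{as:angle}, \ref{as:coef} and \ref{as:grad}, for each $\lam\in M_h$ there
is $v\in V_h$ with
\[
  \norm{\nabla v}_\Omega^2+\sum_{T\in\Th}w_d[\lam-Pv]^2\lesssim\norm\lam_A^2.
\]
\end{lem}
\begin{proof}
\emph{Step 1: a Poincar\'e inequality on balls.} On $T$ let $p_T$ be the constant with
$[\lam-p_T]=\osc(\lam)$. Put $\gamma_i=\bar\lam_{F_i}-p_T$ and
\[
  \bm\sigma=-d\sum_i\gamma_i\nabla\psi_i,\qquad
  \Theta(\bm x)=\sum_i\gamma_i\nabla\psi_i(\bm x-\bm x_i)^t.
\]
The vector $\bm\sigma$ is the mean of $\bm G(u,\lam)$ for any $u$, so
$\norm{\bm\sigma}_T^2\lesssim a_T(\lam)$. For $\bm t_m=\bm x_j-\bm x_i$,
\[
  \bm t_m^t\Theta=(\gamma_j-\gamma_i)(\bm x-\bm x_j)^t-\gamma_i\bm t_m^t,\qquad
  \gamma_j-\gamma_i=-\bm t_m\cdot\bm\sigma/d.
\]
Applying \eqref{eq:frame} to the columns of $\Theta$ gives
$|\Theta|\lesssim h_T|\bm\sigma|+\osc(\lam)$. By \eqref{eq:a},
\begin{equation}\label{eq:Theta}
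  \norm{\bm\sigma}_T^2+h_T^{-2}\norm\Theta_T^2\lesssim a_T(\lam).
\end{equation}

Let $p$ be the piecewise constant function with values $p_T$. Extend $p$, $\bm\sigma$ and
$\Theta$ by zero outside $\Omega$. For $\bm\phi\in H^1(\mathbb R^d)^d$, the divergence theorem
gives the mean of $\bm\phi$ on $F_i$ as
\[
  \bar{\bm\phi}_{F_i}=\frac1{|T|}\int_T\Big(\bm\phi+\frac1d\nabla\bm\phi\,(\bm x-\bm x_i)\Big).
\]
The face means of $\lam$ are single valued and vanish on $\partial\Omega$. Therefore
\[
  \int p\dv\bm\phi=-\sum_T\sum_i\gamma_i|F_i|\,\bm n_i\cdot\bar{\bm\phi}_{F_i}
  =\int(\Theta:\nabla\bm\phi-\bm\sigma\cdot\bm\phi).
\]
Let $O$ be a ball of radius $r$, and let $\bar p_O$ be the mean of $p$ on $O$. By \cite{Bog}
there is $\bm\phi\in H_0^1(O)^d$ with $\dv\bm\phi=p-\bar p_O$ and
$\norm{\nabla\bm\phi}_O\leqslant C(d)\norm{p-\bar p_O}_O$. Inserting it gives
\begin{equation}\label{eq:poin}
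  \norm{p-\bar p_O}_O\lesssim r\norm{\bm\sigma}_O+\norm\Theta_O.
\end{equation}

\emph{Step 2: a covering.} The function $H(\bm x)=\min_T(h_T+\dist(\bm x,T))$ is $1$-Lipschitz,
and $h_T/\Gamma\leqslant H\leqslant h_T$ on $T$. Choose a maximal set of points
$\bm b_l\in\overline\Omega$ such that, with $r_l=H(\bm b_l)/4$, the balls $O(\bm b_l,r_l/8)$ are
disjoint. By maximality the balls $O(\bm b_l,r_l/2)$ cover $\overline\Omega$. On
$O_l:=O(\bm b_l,2r_l)$ we have $2r_l\leqslant H\leqslant6r_l$, so the $O_l$ have bounded
overlap. Put
\[
  \eta_l=\max\{0,1-|\bm x-\bm b_l|/r_l\},\qquad
  \varphi_l=\eta_l\big/\max\Big\{\tfrac12,\sum_n\eta_n\Big\}.
\]
The $\varphi_l$ sum to one on $\overline\Omega$, vanish outside $O(\bm b_l,r_l)$, and have
Lipschitz constants $\lesssim1/r_l$.

Set $m_l=0$ if $O(\bm b_l,r_l)$ meets $\partial\Omega$, and $m_l=\bar p_{O_l}$ otherwise. In the
first case $p$ vanishes on a fixed fraction of $O_l$, because $\Omega$ is Lipschitz. So in both
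cases $\norm{p-m_l}_{O_l}\lesssim\norm{p-\bar p_{O_l}}_{O_l}$. By \eqref{eq:Theta} and
\eqref{eq:poin},
\begin{equation}\label{eq:sum}
  \sum_lr_l^{-2}\norm{p-m_l}_{O_l}^2\lesssim\norm\lam_A^2.
\end{equation}

\emph{Step 3: interpolation.} Let $v\in V_h$ be the nodal interpolant of $\sum_lm_l\varphi_l$,
which vanishes on $\partial\Omega$. Let $\mathcal I_T$ be the set of $l$ such that
$O(\bm b_l,r_l)$ contains a vertex of $T$. It has a bounded number of members. For
$l\in\mathcal I_T$ we have $r_l\sim h_T$, and shrinking $T$ towards that vertex shows
$|T\cap O_l|\gtrsim|T|$.

On $T$, $v-p_T$ interpolates $\sum_{l\in\mathcal I_T}(m_l-p_T)\varphi_l$. With
$\epsilon_T=\sum_{l\in\mathcal I_T}|m_l-p_T|$ we get $|v-p_T|\leqslant\epsilon_T$ and
$|\bm t_m\cdot\nabla v|\lesssim\ell_m\epsilon_T/h_T$. By \eqref{eq:frame},
\[
  \norm{\nabla v}_T^2+w_d[Pv-p_T]^2\lesssim h_T^{-2}|T|\epsilon_T^2
  \lesssim\sum_{l\in\mathcal I_T}r_l^{-2}\norm{p-m_l}^2_{T\cap O_l}.
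\]
Sum over $T$, and use \eqref{eq:sum} and $w_d[\lam-p_T]^2\lesssim a_T(\lam)$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:2}.}
Let $v\in V_h$. Except for Type 3 with $k=0$, there is $u\in U$ with $\bm G(u,Pv)=\nabla v$ and
zero penalty: take any $u$ for Type 1 with $k=0$, and $u=v$ otherwise. In \eqref{eq:minmax} the
maximum over $[P_k]^d$ is at most the maximum over $[L^2(T)]^d$. Hence
\begin{equation}\label{eq:mono}
  a_T(Pv)\leqslant(\bm a\nabla v,\nabla v)_T.
\end{equation}
So $I_h^tAI_h\leqslant\we A$; in the excluded case this holds by definition.

Lemma~\ref{lem:ker} with $u=v$ gives $w_1J_1(Pv)^2\lesssim\norm{\nabla v}_T^2$, and clearly
$w_d\osc(Pv)^2\lesssim\norm{\nabla v}_T^2$. By \eqref{eq:a}, in all cases
$\norm v_{\we A}^2\lesssim\varrho_2^2\norm{\nabla v}_\Omega^2$.

Given $\lam$, take $v$ from Lemma~\ref{lem:conf} and put $\mu=\lam-Pv$. For the line smoother,
\eqref{eq:groups} and \eqref{eq:a} give
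\[
  \norm\mu_D^2\lesssim\sum_T\big(w_1J_1(\lam)^2+w_1J_1(Pv)^2+\varrho_2^2w_d[\mu]^2\big)
  \lesssim\varrho_2^2\norm\lam_A^2.
\]
For the point smoother, \eqref{eq:a} and scaling give
$\norm\mu_D^2\lesssim\sum_Tw_1[\mu]^2\lesssim\varrho_1^2\norm\lam_A^2$. Since
$\varrho_2\leqslant\varrho_1$ and $n_0\lesssim1$, the theorem follows from \eqref{eq:up}.\qed

\section{Applications}\label{sec:app}
\subsection{Shape regular meshes and rough coefficients}

A shape regular mesh satisfies Assumption~\ref{as:angle} and has bounded $\varrho_1$. It also
satisfies the mesh condition in Assumption~\ref{as:grad}. Indeed, touching elements have
comparable diameters. If $T$ and $T'$ do not touch, the sum of the hat functions of the vertices
of $T$ equals $1$ on $T$ and $0$ on $T'$, and its gradient is $O(1/h_T)$. Path distance and
Euclidean distance are comparable in $\Omega$, so $h_T\leqslant C\dist(T,T')$.

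Thus, for Types 1-4 under Assumption~\ref{as:coef}, Theorem~\ref{thm:2} contains the
Gauss-Seidel result \cite[Theorem 3.2]{LXZ} and extends it to every bounded, measurable,
uniformly elliptic $\bm a$ and every mesh size. For Type 3 with $k=0$ this uses the modified
matrix $\we A$. The smallness condition on $\|I-\we A^{-1}I_h^tAI_h\|_{\we A}$ in \cite{LXZ} is
replaced by the inequality \eqref{eq:mono}, which needs no smallness.

\subsection{A solver of nearly linear cost}

We use the following result of Kyng and Sachdeva \cite[Theorem 1.1]{KS}. Let $\mathcal L$ be the
Laplacian of a connected graph with $n$ nodes, and let it have $m$ nonzero entries. In expected
time $O(m\log^3n)$ one can compute a Cholesky factorization, with $O(m\log^3n)$ nonzero entries,
of a matrix $Z$ that satisfies $\frac12\mathcal L\leqslant Z\leqslant\frac32\mathcal L$ with
probability $1-1/\mathrm{poly}(n)$.

\begin{pro}
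Let Assumptions \ref{as:angle}-\ref{as:coef} hold, $n=\dim M_h$ and $0<\varepsilon<1/2$. For the
methods of Types 1-4, with probability $1-1/\mathrm{poly}(n)$ the system $A\lam=b$ can be solved
to relative accuracy $\varepsilon$ in $\norm\cdot_A$. The expected number of exact arithmetic
operations is at most $C(k,\delta,\Lambda)\,n\log^3n\log(1/\varepsilon)$.
\end{pro}
\begin{proof}
The form of $\we A$ is a sum of $O(n)$ terms $w(y_a\pm y_b)^2$ and $wy_a^2$. Following Gremban
\cite{Gr}, take two nodes $a^\pm$ for each unknown and one ground node. A term $w(y_a-y_b)^2$
gives the edges $a^+b^+$ and $a^-b^-$, a term $w(y_a+y_b)^2$ gives $a^+b^-$ and $a^-b^+$, and a
term $wy_a^2$ joins $a^\pm$ to the ground. All these edges have weight $w$. The graph is
connected: the unknowns with $j\geqslant1$ are grounded directly, and those with $j=0$ through a
chain of elements ending at $\partial\Omega$.

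For $Xy=(y,-y,0)$, the Laplacian of this graph satisfies $\mathcal LX=X\we A$. Hence
$\we A^{-1}=\frac12X^t\mathcal L^+X$, where $+$ denotes the pseudoinverse. For
$\we R=\frac38X^tZ^+X$ the spectrum of $\we R\we A$ lies in $[\frac12,\frac32]$, so
$\mathcal M_h\leqslant\frac12$. By Theorem~\ref{thm:1}, $O(\log(1/\varepsilon))$ steps of
Algorithm~\ref{alg} suffice.
\end{proof}

\subsection{Application to weak Galerkin methods}

Take the spaces and penalties of Types 1-4, and let $\bm G_w(u,\lam)$ be the weak gradient in
$\bm W(T)$. The reduced WG form is
\[
  a_T^{wg}(\lam)=\min_{u\in V(T)}\big\{(\bm a\bm G_w,\bm G_w)_T
  +\|\alpha_T^{1/2}(Pu-\lam)\|_{\partial T}^2\big\}.
\]
It is monotone in $\bm a$, and for $\bm a=\kappa_TI$ it equals $a_T(\lam)$. Hence
$a_T^{wg}(\lam)\sim\min_{u\in U}\mathcal E(u,\lam)$. For linear $v$, let $u$ be the
$L^2$-projection of $v$ onto $V(T)$. Then $\bm G_w(u,Pv)=\nabla v$, so \eqref{eq:mono} holds for
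$a_T^{wg}$, with the same exception. Section~\ref{sec:ana} uses no other property of $a_T$.
Therefore Theorems~\ref{thm:1}-\ref{thm:2} hold for the WG methods under the same assumptions.

\section{Lower bounds}\label{sec:low}

In this section $d=2$, $\bm a=I$, and Assumption~\ref{as:coef} holds with $\kappa_T=1$. The
bounds are based on \eqref{eq:lo}, so they hold for every $\we R$ with $\mathcal M_h<1$, the
exact solver included.

Let $n\geqslant64$ be even. Divide $(0,1)^2$ into $n$ equal columns and two equal rows, and cut
each rectangle by a diagonal. Call this mesh $\mathcal T^1$. Let $\mathcal T^2$ be obtained in
the same way, with the lower row replaced by $n/2$ rows of squares. Both meshes have $\delta=1$.
The mesh $\mathcal T^1$ has $\Gamma=1$ and $\varrho_1=n/2$.

\begin{pro}
For Types 1-4 and the conforming space, the point smoother on $\mathcal T^1$ gives
$K\gtrsim\varrho_1^2$, and the line smoother on $\mathcal T^2$ gives $K\gtrsim\sqrt n$.
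\end{pro}
\begin{proof}
On the triangles of height $1/2$ we have $w_1\sim n$ and $w_2\sim1/n$, and $F_0,F_1$ are the
sides that are not horizontal.

On $\mathcal T^1$ let $\lam=0$ on the horizontal edges. On any other edge, with midpoint
$(x,y)$, let $\lam=\sin\pi x$ in the upper row and $\lam=-\sin\pi x$ in the lower row. By
\eqref{eq:a}, $\norm\lam_A^2\lesssim1$. For any $v\in V_h$, $Pv$ has the same mean on the two
vertical edges with abscissa $i/n$. So \eqref{eq:a} and scaling give
\[
  \norm{\lam-Pv}_D^2\gtrsim n\sum_{F\text{ vertical}}[\lam-Pv]_F^2
  \gtrsim n\sum_{i=1}^{n-1}\sin^2(\pi i/n)\sim n^2.
\]

On $\mathcal T^2$ put $r=n^{-1/2}$ and
$\phi(\bm x)=\max\{0,1-|\bm x-(\frac12,\frac12)|/r\}$. Let $\lam$ be the midpoint value of $\phi$
on each edge in the closed lower half, and zero on the other edges. The lower half has
$O(n^2r^2)$ triangles of energy $O(n^{-2}r^{-2})$, the upper half has $O(nr)$ triangles of energy
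$O(1/n)$, and the others have energy zero. So $\norm\lam_A^2\lesssim1$.

Let $\Sigma$ be the segment $y=\frac12$, $|x-\frac12|\leqslant2r$, and let $v\in V_h$. The mean
of $\bm G(u,Pv)$ on each element is $\nabla v$, so
\[
  \norm{Pv}_A^2\gtrsim\norm{\nabla v}_\Omega^2\gtrsim\norm{\partial_xv}_{L^2(\Sigma)}^2,
\]
where the last step uses the upper triangles. If $v$ varies by at least $1/4$ on $\Sigma$, the
right-hand side is $\gtrsim1/r=\sqrt n$. Suppose it varies by less. The segment $\Sigma$
contains $\gtrsim nr$ edges with $\lam\geqslant1/2$ and $\gtrsim nr$ edges with $\lam=0$. On all
edges of one of these two sets, $[\lam-Pv]_F\geqslant1/8$. Each of these edges is a line by
itself and belongs to a triangle with $w_2\sim1$. Hence
$\norm{\lam-Pv}_D^2\gtrsim nr=\sqrt n$.
\end{proof}

Thus the factor $\varrho_1^2$ in Theorem~\ref{thm:2} is sharp, and the condition on the diameters
cannot be omitted. Theorem~\ref{thm:1} gives a uniform rate on both meshes. The last example
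concerns Assumption~\ref{as:angle}.

\begin{pro}
For Type 1 with $k\geqslant1$ and $0<\varepsilon\leqslant1/2$, there is a mesh of six triangles
on which the line smoother and the face space give $K\geqslant c(k)/\varepsilon$.
\end{pro}
\begin{proof}
Let $\Omega=(-1,1)^2$, and let $T_0$ have the vertices $(\pm1,0)$ and $(0,\varepsilon)$. Cut the
lower half of $\Omega$ by a diagonal, and join $(0,\varepsilon)$ to $(\pm1,1)$. The five
triangles other than $T_0$ are uniformly shape regular. No triangle is stretched, so every line
is a single edge.

Let $\lam=x$ on $\partial T_0$ and $\lam=0$ on the other edges. By \eqref{eq:mono} on $T_0$ and
\eqref{eq:a} on the other triangles, $\norm\lam_A^2\leqslant C(k)$. For $v\in\we M_h$, the
difference $\mu=\lam-v$ equals $x$ plus a constant on the long side $F$ of $T_0$. The field
$\bm\tau=(0,x)$ is divergence free, $\norm{\bm\tau}_{T_0}^2\leqslant\varepsilon$, and
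$|\int_F\mu\,\bm\tau\cdot\bm n|=2/3$. Testing \eqref{eq:minmax} with multiples of $\bm\tau$ gives
$\norm\mu_D^2\geqslant a_{T_0}(1_F\mu)\geqslant4/(9\varepsilon)$.
\end{proof}

\end{document}
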